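# Unpredictable Stopping Times and Strong Convergence of Iterative Schemes with Preassigned Convex Weights

Claude

*Autonomous unpublished manuscript*

Abstract—**We study all iterative schemes built from a starting point, a nonexpansive mapping and convex combinations whose weights are fixed in advance. They include multi-step, implicit, ergodic and W-mapping schemes. Each iterate determines a stopping time. We prove that a scheme drives the distance to the solution set to zero for every solvable convex proximal-gradient problem in an infinite-dimensional Hilbert space if and only if these stopping times tend to infinity and are asymptotically unpredictable. Every such scheme diverges for some nonexpansive mapping in each nonsmooth Banach space. We construct one uniformly convex, Fréchet smooth renorming of $\ell_2$ in which no scheme with preassigned convex weights converges strongly for all nonexpansive mappings. Finally, an infinite-dimensional Banach space admits such a scheme with uniform metastability bounds if and only if it is uniformly smooth.**

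Keywords: Nonexpansive mapping; Multi-step implicit scheme; Strong convergence; Stopping time; Uniform smoothness

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $T:C\to C$ be nonexpansive, that is,
$$\|Tx-Ty\|\le\|x-y\|,\quad\forall x,y\in C.$$
We write $\mathrm{Fix}(T)$ for its fixed point set and $d(x,K)$ for the distance from $x$ to $K$. The space $E$ is smooth if each unit vector has exactly one norming functional, and $J$ then denotes the normalized duality mapping. The letter $H$ stands for an infinite-dimensional real Hilbert space.

In $H$, the iteration $x_{n+1}=\frac12(x_n+Tx_n)$ converges weakly when $\mathrm{Fix}(T)\neq\emptyset$. Reich [15] extended this to uniformly convex spaces with a Fréchet differentiable norm. Genel and Lindenstrauss [7] showed that the convergence need not be strong. Similar examples are known for the proximal point algorithm [8], alternating projections [10], and Cesàro means of firmly nonexpansive iterates [1].

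In 1967, Halpern [9] introduced the iteration
$$x_{n+1}=\sigma_nx_0+(1-\sigma_n)Tx_n, \tag{1.1}$$
which converges strongly for suitable weights and underlies the hybrid steepest-descent method [19]. Its basic properties in Banach spaces are as follows.

**Proposition 1.1** (see [16,17]). Let $E$ be uniformly smooth, and suppose that $C$ is bounded or $\mathrm{Fix}(T)\ne\emptyset$. Then:

(i) for $a\in C$, the solution of $a_\lambda=\lambda a+(1-\lambda)Ta_\lambda$ converges strongly, as $\lambda\downarrow0$, to a point $Qa\in\mathrm{Fix}(T)$;

(ii) the sequence (1.1) with $\sigma_n=1/(n+2)$ converges strongly to $Qx_0$.

Many more elaborate algorithms have been analyzed, one at a time. Ceng, Lur and Wen [3] combine equilibrium resolvents, projections, an implicit step and a W-mapping. For a single mapping, trivial equilibrium and variational inequality data, and the constant anchor $x_0$, their algorithm specializes to
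$$\begin{cases}y_n=\alpha_nx_0+\beta_nx_n+(1-\alpha_n-\beta_n)W_ny_n,\\ x_{n+1}=\sigma_nx_0+(1-\sigma_n)W_ny_n,\end{cases}\tag{1.2}$$
where $W_n$ is obtained by repeatedly applying $T$ and averaging with the identity. Under further hypotheses, they state strong convergence when $\sum\sigma_n=\infty$ and weak convergence when $\sum\sigma_n<\infty$. This raises two questions. What separates these two kinds of behavior for an arbitrary algorithm of this type? Can a sufficiently elaborate algorithm dispense with the smoothness required in Proposition 1.1?

We call a *word* any expression obtained from a symbol $x$ by finitely many applications of a symbol $T$ and of convex combinations with specified weights. A *scheme* is an arbitrary sequence $\mathbf w=(w_n)$ of words. Given $T$ and $x_0$, it generates
$$x_n=w_n(T,x_0).$$
No recursion between the words is required. The Mann, Ishikawa and Halpern iterations and all finite weighted means of iterates are schemes.

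A contractive implicit step can be replaced by finitely many Picard steps, with an error that is uniform in $T$. Hence any sequence of points $a_{\lambda_n}$ with $a=x_0$, and (1.2) with $0<\alpha_n+\beta_n\le1$, lie within $\mathrm{diam}(C)/n$ of a scheme. Our results therefore cover them too.

In this paper we answer the first question for convex minimization, by an exact condition on the weights. We then use this condition to answer the second question in the negative.

## 2 Main Results

Read a word from the outside inward. At each convex combination, choose one term at random according to the weights, and stop on reaching $x$. Let $\ell$ be the number of symbols $T$ passed. For $t\geq0$, let $\mathcal F_t$ be generated by the choices made before reaching the $(t+1)$-st symbol $T$, or by all choices if there is no such symbol. Then $\ell$ is a stopping time on a finite probability space.

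Write $\mathbb E_t,\mathbb P_t$ for conditioning on $\mathcal F_t$. For $t<\ell$, let $Y_t$ be the value of the argument of the $(t+1)$-st symbol $T$. Then
$$X_t=x_0\ \ (t\ge\ell),\qquad X_t=TY_t,\quad Y_t=\mathbb E_tX_{t+1}\ \ (t<\ell),\qquad w(T,x_0)=\mathbb EX_0. \tag{2.1}$$
This is the generalized iterate used by Neyman and Sorin [14] for games of uncertain duration.

We use the following terminology.

- For the word $w_n$, put $p_n(m,M)=\max_\tau\mathbb P(m<\ell_n-\tau\le M)$, where $\tau$ ranges over stopping times. This is the best probability of announcing the end with more than $m$ and at most $M$ steps of notice.
- The *predictability index* of $\mathbf w$ is
$$\rho(\mathbf w)=\sup_{(n_k)}\ \inf_m\ \sup_M\ \liminf_{k\to\infty}p_{n_k}(m,M),$$
with the first supremum over all subsequences. It depends only on the weights. The condition $\rho=0$ is an asymptotic analogue of total inaccessibility of stopping times [4].
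- The scheme is *deep* if $\mathbb P(\ell_n\le m)\to0$ for every $m$.
- A nonexpansive $T:H\to H$ with a fixed point is a *descent mapping* if, for some proper convex function $\Phi$,
$$\Phi(Tx)+\|Tx-z\|^2\le\Phi(z)+\|x-z\|^2,\quad\forall x,z\in H. \tag{2.2}$$
- A nonexpansive $T:E\to E$ with a fixed point is *regular* if, for every closed ball $L_0$ centered at a fixed point, the sets $L_{M+1}=\mathrm{conv}\,T(L_M)$ satisfy $\sup_{y\in L_M}\|y-Ty\|\to0$.

Let $\varphi$ be proper, lower semicontinuous and convex, let $g$ be convex with $1/r$-Lipschitz gradient, and suppose that $\varphi+g$ has a minimizer. Then the proximal-gradient mapping $\mathrm{prox}_{r\varphi}(I-r\nabla g)$ is a descent mapping with $\Phi=2r(\varphi+g)$; see [2, Lemma 2.3].

**Theorem 2.1.** For any scheme $\mathbf w$, the following are equivalent:

(a) $d(x_n,\mathrm{Fix}(T))\to0$ for every descent mapping $T$ on $H$ and every $x_0$;

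(b) $\mathbf w$ is deep and $\rho(\mathbf w)=0$;

(c) for every regular mapping $T$ on a uniformly smooth Banach space and every $x_0$, the sequence $\{x_n\}$ is relatively compact and its cluster points lie in $\mathrm{Fix}(T)$.

Moreover, if $\mathbf w$ is deep, then
$$\rho(\mathbf w)\le\sup_{T,x_0}\ \limsup_{n\to\infty}d(x_n,\mathrm{Fix}(T))\le5\rho(\mathbf w)^{1/16}, \tag{2.3}$$
where $T$ ranges over descent mappings on $H$ and $d(x_0,\mathrm{Fix}(T))\le1$. In (a) and (2.3), one may equally use only proximal-gradient mappings.

Thus, under (b), the iterates of a regular mapping on a uniformly smooth space converge strongly whenever they converge weakly or the fixed point is unique.

**Theorem 2.2.**

(I) Let $\mathbf w$ be deep with $\rho(\mathbf w)=0$, and let $E$ be any nonsmooth Banach space. There are a triangle $C\subset E$, a nonexpansive $T:C\to C$ and $x_0\in C$ for which $\{x_n\}$ diverges.

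(II) For $0<\gamma\le1/3$, there is a uniformly convex, Fréchet differentiable norm on $\ell_2$, with $\|x\|_2\le\|x\|\le\sqrt{1+\gamma}\,\|x\|_2$, having the following property. For every scheme there are a bounded closed convex set $C$, a nonexpansive $T:C\to C$ with $\mathrm{Fix}(T)=\{0\}$, and $x_0\in C$ such that $\limsup\|x_n\|>0$.

Call a scheme *uniformly metastable* on $E$ (cf. [12]) if, for each $\varepsilon>0$ and $g:\mathbf N\to\mathbf N$, there is $N$ with the following property. For every nonexpansive self-mapping $T$ of a closed convex $C\subset E$ of diameter at most $1$ and every $x_0\in C$, some $n\le N$ satisfies
$$\|x_i-x_j\|\le\varepsilon,\qquad\|x_i-Tx_i\|\le\varepsilon,\qquad n\le i,j\le n+g(n). \tag{2.4}$$

**Theorem 2.3.** An infinite-dimensional Banach space admits a uniformly metastable scheme if and only if it is uniformly smooth.

We begin the proofs with two elementary lemmas. We suppress $n$ when the word is fixed, and put
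$$Z_t^m=\mathbb P_t(\ell\le t+m),\qquad G^{m,M}=\max_t\mathbb P_t(m<\ell-t\le M).$$
Thus $Z_t^M\le Z_t^m+G^{m,M}$.

A subsequence is *settled* if $p_n(m,M)$ converges along it for all $m,M$. Every subsequence contains a settled one. Along a settled subsequence,
$$\rho(\mathbf w)<\varepsilon\quad\Longrightarrow\quad\exists m\ge1\ \ \forall M:\ \lim p_n(m,M)<\varepsilon. \tag{2.5}$$

**Lemma 2.4.** For $a>0$:

(i) $\mathbb E\,\#\{t<\ell:Z_t^m\ge a\}\le m/a$;

(ii) $\mathbb P(G^{m,M}\ge a)\le p_n(m,M)/a$ and $\mathbb E[(G^{m,M})^2]\le2p_n(m,M)$.

*Proof.* Part (i) follows from $\mathbb E\sum_{t<\ell}Z_t^m=\mathbb E\min\{\ell,m\}$. For (ii), stop at the first $t$ with $\mathbb P_t(m<\ell-t\le M)\ge a$. Then integrate the resulting bound against $2a\,da$ on $[0,1]$. ∎

**Lemma 2.5.** Every descent mapping is regular.

*Proof.* Let $L_0$ have center $p\in\mathrm{Fix}(T)$ and radius $R$. By (2.2), $p$ minimizes $\Phi$, and we normalize $\Phi(p)=0$. Taking $z=x$ and $z=p$ in (2.2) gives
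$$\Phi(Tx)+\|Tx-x\|^2\le\Phi(x),\qquad\Phi(Tx)+\|Tx-p\|^2\le\|x-p\|^2.$$
Induction and convexity give $M\Phi(y)+\|y-p\|^2\le R^2$ on $L_M$ for $M\ge1$. Hence $\|y-Ty\|^2\le R^2/M$ there. ∎

For uniformly smooth $E$, fix a function $\omega$ with $\omega(s)\to0$ as $s\downarrow0$ and
$$\|a-sv\|^2\le\|a\|^2-2s\langle v,Ja\rangle+s\omega(s),\qquad\|a\|,\|v\|\le1. \tag{2.6}$$
In Hilbert space we take $\omega(s)=s$.

**Lemma 2.6.** Let $T$ be regular on a uniformly smooth space, with $T0=0$ and $\|x_0\|\le1$. Let $\mathbf w$ be deep, $0<b<1$, $\rho(\mathbf w)<b^4$, $0<s\le1$ and $N\ge1$. For every settled subsequence there is a compact $F\subset\mathrm{Fix}(T)$ such that, along it,
$$\limsup d(x_n,F)^2\le\frac1{Ns}+\omega(s)+\frac{105b}{s}.$$

*Proof.* Let $L_0$ be the unit ball, which contains all $X_t,Y_t$. Regularity implies that $\mathrm{Fix}(T)$ is convex. Choose $m$ by (2.5) with $\varepsilon=b^4$, and write $Z_t=Z_t^m$.

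**Step 1. A decomposition of the word.** Put $\theta_0=0$ and
$$\tau_k=\min\{t\ge\theta_{k-1}:Z_t\ge b\},\qquad\theta_k=\tau_k+m.$$
Let $A_1$ be the whole probability space and $A_{k+1}=\{\ell>\theta_k\}$. On $A_k$ we have $\tau_k\le\ell$ and $\mathbb P_{\tau_k}(A_{k+1})=1-Z_{\tau_k}$. Hence
$$\mathbb P(A_k)\le(1-b)^{k-1},\qquad\sum_k\mathbb E[Z_{\tau_k};A_k]=1.$$
So $\nu(f)=\sum_k\mathbb E[Z_{\tau_k}f_k;A_k]$ is a probability average on sequences $f=(f_k)$ of random variables.

Set $V_k=Y_{\tau_k-1}$ if $\tau_k>\theta_{k-1}$, and $V_k=X_{\tau_k}$ otherwise. We claim that, for each $M\ge2m$,
$$\limsup\nu\big(d(V,L_M)\big)\le7b. \tag{2.7}$$

Induction on $M$, using (2.1) and $0\in L_M$, gives $d(X_t,L_M)\le\mathbb P_t(\ell<t+M)$. Hence $d(Y_t,L_M)\le Z_t^M$. With $G=G^{m,M}$, it follows that $d(V_k,L_M)\le b+G$ when $\tau_k>\theta_{k-1}$.

When $\tau_k=\theta_{k-1}$, this distance is at most $1$. The $\nu$-mass of this case is at most $\mathbb P(\ell\le m)$ for $k=1$. For $k\ge2$ it is at most
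$$\mathbb P(A_{k-1},\ m<\ell-\tau_{k-1}\le2m)\le\mathbb E[G;A_{k-1}].$$
By the Cauchy–Schwarz inequality and Lemma 2.4,
$$\nu\big(d(V,L_M)\big)\le b+\mathbb P(\ell\le m)+2\sum_k\mathbb E[G;A_k]\le b+\mathbb P(\ell\le m)+\frac4b\sqrt{2p_n(m,M)}.$$
This proves (2.7).

**Step 2. An energy inequality.** Let $F$ be compact and convex with $0\in F\subset\mathrm{Fix}(T)$. Put $\psi=d(\cdot,F)^2$, and let $Py$ be a nearest point to $y$ in $F$. Then $\psi$ is convex, $\psi(Ty)\le\psi(y)$, and $2J(y-Py)\in\partial\psi(y)$.

On $A_k$, define $U_t$ for $\tau_k\le t\le\theta_k$ as follows. Put $U_t=x_0$ if $t\ge\ell$, put $U_{\theta_k}=PX_{\theta_k}$ if $\theta_k<\ell$, and put $U_t=T(\mathbb E_tU_{t+1})$ otherwise. Both $\|X_t-U_t\|^2$ and $d(U_t,F)$ are submartingales on this interval. Therefore $v_k=U_{\tau_k}-PU_{\tau_k}$ satisfies
$$\|v_k\|\le Z_{\tau_k},\qquad\psi(X_{\tau_k}-v_k)\le\|X_{\tau_k}-U_{\tau_k}\|^2\le\mathbb E_{\tau_k}[\psi(X_{\theta_k});A_{k+1}]. \tag{2.8}$$

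The point $U_{\tau_k}$ lies in the compact set obtained from $\mathrm{conv}(F\cup\{x_0\})$ by applying $K\mapsto\overline{\mathrm{conv}}(K\cup TK)$ exactly $m$ times. Since $Z_{\tau_k}\ge b$, all vectors $\hat v_k=v_k/Z_{\tau_k}$ lie in a compact set $\Lambda(F)\subset L_0$ that does not depend on $n$.

For $\theta_{k-1}\le t<\tau_k$, put $\tilde v=v_k1_{\{\tau_k=t+1\}}$. The subgradient and Jensen inequalities give
$$\psi(X_t)\le\psi(Y_t)\le\mathbb E_t\psi(X_{t+1}-\tilde v)+2\,\mathbb E_t\langle\tilde v,J(Y_t-PY_t)\rangle.$$
Sum this over $t$. When $\tau_k=\theta_{k-1}$, use the subgradient inequality at $X_{\tau_k}$ instead. We obtain
$$\mathbb E[\psi(X_{\theta_{k-1}});A_k]\le\mathbb E\big[\psi(X_{\tau_k}-v_k)+2\langle v_k,J(V_k-PV_k)\rangle;A_k\big].$$
By (2.8), these inequalities telescope in $k$. Since $\psi(x_n)\le\mathbb E\psi(X_0)$,
$$\psi(x_n)\le\nu\big(2\langle\hat v,J(V-PV)\rangle\big). \tag{2.9}$$
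Note that $\nu$ and $V$ do not depend on $F$.

**Step 3. Enlarging the compact set.** The maps $a\mapsto a_\lambda$ of Proposition 1.1 are nonexpansive, so they converge to $Q$ uniformly on compact sets. Define compact convex subsets of $\mathrm{Fix}(T)$ by
$$F_0=\{0\},\qquad F_{i+1}=\overline{\mathrm{conv}}\big(F_i\cup Q(F_i+s\Lambda(F_i))\big),$$
with corresponding $\psi_i,P_i$.

We have $\|a_\lambda-y\|\le\|a-y\|+\|y-Ty\|/\lambda$. By regularity, there is $M\ge2m$ such that $\|Qa-y\|\le\|a-y\|+b$ for all $y\in L_M$, $a\in F_i+s\Lambda(F_i)$ and $i<N$.

Take $a=P_iV+s\hat v$, where $\hat v$ corresponds to $F_i$, and put $\Delta=2d(V,L_M)+b$. Then $\|Qa-V\|\le\|a-V\|+\Delta$, with $\|a-V\|\le2$ and $\Delta\le3$. By (2.6),
$$\psi_{i+1}(V)\le\|V-a\|^2+7\Delta\le\psi_i(V)-2s\langle\hat v,J(V-P_iV)\rangle+s\omega(s)+7\Delta.$$
Together with (2.9), this yields
$$\psi_N(x_n)\le\psi_i(x_n)\le\frac{\nu(\psi_i(V)-\psi_{i+1}(V))}{s}+\omega(s)+\frac{7\nu(\Delta)}s.$$
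Average over $0\le i<N$. The first terms telescope, and $\psi_0(V)\le1$. Since $\limsup\nu(\Delta)\le15b$ by (2.7), the set $F_N$ has the required property. ∎

The next lemma uses a path of quarter circles, an idea taken from Hundal [10].

**Lemma 2.7.** Let $0<c<\rho(\mathbf w)$ and $0<\varepsilon<1$. There are a proximal-gradient mapping $T$ on $H$ with $\mathrm{Fix}(T)=\{0\}$ and a unit vector $x_0$ such that $\limsup\|x_n\|\ge c-7\varepsilon$.

*Proof.* **Step 1. The mapping.** Let $(e_k)$ be orthonormal and $x_0=e_1$. Subdivide the successive quarter circles from $e_k$ to $e_{k+1}$ by points $u_0=e_1,u_1,\dots$, including all endpoints. Make the subdivision so fine that the angles $\phi_j$ between $u_{j-1}$ and $u_j$ satisfy $\sum\phi_j^2\le\varepsilon$.

If $u_j=\cos\vartheta\,e_k+\sin\vartheta\,e_{k+1}$ with $0\le\vartheta<\pi/2$, let $K_j$ be the closed convex cone generated by $u_j,e_{k+1},e_{k+2},\dots$. These cones decrease to $\{0\}$. Let $P_j$ be the metric projection onto $K_j$, and $d_j=d(\cdot,K_j)$.

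For numbers $\eta_1=1/2$ and $0<\eta_{j+1}\le\eta_j/2$ to be chosen, set
$$T=I-\sum_{j\ge1}\eta_j(I-P_j).$$
This is the gradient step for $\frac12\sum\eta_jd_j^2$, a convex function with $1$-Lipschitz gradient.

On the positive cone $K_0$, the projection $P_j$ deletes the coordinates before $k$ and fixes those after $k+1$. On the remaining two it is piecewise linear with nonnegative matrices. Hence $T$ preserves $K_0$ and the coordinatewise order on it. Furthermore,
$$d_j(Ty)\le(1-\eta_j)d_j(y)\qquad(y\in H), \tag{2.10}$$
$$\langle Ty,u_j\rangle\ge(1-2\eta_{j+1})\langle y,u_j\rangle\qquad(y\in K_0), \tag{2.11}$$
$$\langle y,u_j\rangle\ge\cos\phi_j\,\langle y,u_{j-1}\rangle-d_{j-1}(y)\qquad(y\in H). \tag{2.12}$$
For (2.10), no $P_i$ increases $d_j$, and $d_j(P_jy)=0$. For (2.11), $\langle P_iy,u_j\rangle$ is at least $\langle y,u_j\rangle$ when $i\le j$, because $u_j\in K_i$, and it is nonnegative when $i>j$. For (2.12), the vector $u_j-\cos\phi_j\,u_{j-1}$ has norm at most $1$ and nonnegative inner product with $K_{j-1}$. By (2.10), $\mathrm{Fix}(T)=\{0\}$.

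**Step 2. A chain of announcements.** Pass to a subsequence with $\sup_M\liminf p_n(m,M)>c$ for all $m$. Let $\Gamma(m,M)$ be the event that $Z_t^M\ge\varepsilon$ for some $t$ with $m<\ell-t\le M$. This event decreases in $m$ and increases in $M$. Along a further subsequence, all limits
$$\pi(m,M)=\lim\mathbb P(\Gamma(m,M)),\qquad q(r,M)=\lim\mathbb P(\ell\ge r,\ Z^M_{\ell-r}\ge\varepsilon)$$
exist. Lemma 2.4(i) gives $\sum_{r\ge1}q(r,M)\le M/\varepsilon$.

Put $\delta_j=2^{-j}\varepsilon$ and $N_0=1$. Given $\eta_j$, choose successively $N_{j-1}\le m_j<M_j\le N_j$ such that
$$(1-\eta_j)^{m_j}\le\delta_j,\qquad\liminf p_n(m_j,M_j)>c,$$
$$\sup_M\pi(m_j,M)-\pi(m_j,M_j)<\delta_j,\qquad\sum_{r>N_j}q(r,M_j)<\delta_j.$$

Suppose that this has been done for $j\le h$. We claim that, for all large $n$, there are stopping times $\tau_h\le\dots\le\tau_1\le\tau_0=\ell$ for which
$$\mathcal E=\{m_j<\ell-\tau_j\le N_j,\ 1\le j\le h\}$$
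has probability at least $c-3\varepsilon$.

Choose $\tau_h\le\ell$ with $\mathbb P(m_h<\ell-\tau_h\le M_h)>c$. For $1\le j<h$, let $\tau_j$ be the first $t\ge\tau_{j+1}$ with $Z_t^{M_j}\ge\varepsilon$. From $\{m_h<\ell-\tau_h\le M_h\}$, remove three parts.

- Remove the part where $Z_{\tau_h}^{M_h}<\varepsilon$. It has probability at most $\varepsilon$, and what remains lies in $\Gamma(m_h,M_h)$.
- Remove $\Gamma(m_j,M_h)\setminus\Gamma(m_j,M_j)$ for each $j<h$. For large $n$ this costs at most $\sum\delta_j$.
- For each $j<h$, remove the event that $Z_t^{M_j}\ge\varepsilon$ for some $t$ with $N_j<\ell-t\le M_h$. For large $n$ this also costs at most $\sum\delta_j$.

On the remainder, every $\Gamma(m_j,M_j)$ occurs. If $\ell-\tau_{j+1}>m_{j+1}\ge M_j$, then $\Gamma(m_j,M_j)$ forces $\ell-\tau_j>m_j$, and the third removal forces $\ell-\tau_j\le N_j$. Downward induction proves the claim.

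Fix such an $n=n_h$, larger than those chosen before. Continue the construction with $\eta_{h+1}\le\eta_h/2$ so small that
$$2\eta_{h+1}\max\{N_h,\max\ell_{n_h}\}\le\delta_h. \tag{2.13}$$

**Step 3. The estimate.** For $n=n_h$, let $X'$ solve (2.1) with terminal value $e_11_{\mathcal E}$. Then $0\le X_t'\le X_t$ and $\|X_t'\|\le\mathbb P_t(\mathcal E)$. By (2.10),
$$\mathbb E\,d_j(X'_{\tau_j})\le\mathbb E[(1-\eta_j)^{\ell-\tau_j};\mathcal E]\le\delta_j\qquad(j\ge1),$$
while $d_0(X'_{\tau_0})=0$.

Put $b_j=\mathbb E\langle X'_{\tau_j},u_j\rangle$, so that $b_0=\mathbb P(\mathcal E)$. The event $\{\tau_{j-1}-\tau_j>N_j\}$ belongs to $\mathcal F_{\tau_{j-1}}$ and is disjoint from $\mathcal E$, so $X'_{\tau_{j-1}}=0$ on it. Optional stopping in (2.11), followed by (2.12) and (2.13), gives
$$b_j\ge(1-2\eta_{j+1})^{N_j}\,\mathbb E\langle X'_{\tau_{j-1}},u_j\rangle\ge b_{j-1}-\phi_j^2-\mathbb E\,d_{j-1}(X'_{\tau_{j-1}})-\delta_j.$$
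Thus $b_h\ge c-6\varepsilon$. Applying (2.11) and (2.13) between times $0$ and $\tau_h$, we conclude that
$$\|x_{n_h}\|\ge\mathbb E\langle X_0',u_h\rangle\ge b_h-\delta_h\ge c-7\varepsilon.\qquad∎$$

**Proof of Theorem 2.1.** Assume (a). For the gradient step $T=I/2$ we have $x_n=\mathbb E[2^{-\ell_n}]x_0$, so the scheme is deep. Lemma 2.7 gives $\rho(\mathbf w)=0$. That lemma also gives the first inequality in (2.3).

Assume (b). After translation and scaling, Lemma 2.6 applies. Choose $s$ small, then $N$ large and $b$ small. Every settled subsequence is then, for each $\varepsilon>0$, eventually within $\varepsilon$ of a compact subset of $\mathrm{Fix}(T)$. It is therefore relatively compact, with cluster points in $\mathrm{Fix}(T)$. This proves (c). Lemma 2.5 shows that (c) implies (a).

Finally, let $b>\rho(\mathbf w)^{1/4}$. If $105b\le1$, apply Lemma 2.6 in $H$ with $s=\sqrt{105b}$, and let $N\to\infty$. This gives
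$$\limsup d(x_n,\mathrm{Fix}(T))\le(420b)^{1/4}.$$
The same bound is trivial when $105b>1$. Letting $b\downarrow\rho(\mathbf w)^{1/4}$ proves (2.3). ∎

We next show that an unpredictable scheme is sensitive to the behavior of a mapping arbitrarily close to its fixed points. Put $a_j=2^{-j-2}$ and $g_j(y)=(y-a_j)_+$. For $\eta_j\ge0$ with $\sum\eta_j<1$, define
$$Sy=y-\sum_{j\ge1}\eta_jg_j(y),\qquad y\in[0,1].$$
Apply (2.1) to $S$ with starting point $1$, and set
$$f_j(n)=\mathbb E\sum_{t<\ell_n}\eta_jg_j(Y_t).$$
Then
$$\sum_jf_j(n)=1-w_n(S,1)\le1. \tag{2.14}$$

**Lemma 2.8.** If $\mathbf w$ is deep and $\rho(\mathbf w)=0$, there are positive $\eta_j$ with $\sum\eta_j<1$ and indices $n_1<n_2<\cdots$ such that $f_j(n_j)\ge3/4$ for every $j$.

*Proof.* Work along a settled subsequence. Put $b_i=a_i/8$, and choose $m_i$ by (2.5) with $\varepsilon=b_i^2$. We always require $\eta_i\le b_i^2/m_i$.

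Suppose that $\eta_1,\dots,\eta_h>0$ have been chosen, and temporarily set the others to zero. For $y>a_h$, let
$$\kappa_i(y)=\frac{\eta_ig_i(y)}{y-a_h}\le\eta_i1_{\{y>a_i\}},\qquad\kappa=\sum_{i\le h}\kappa_i\in[\eta_h,1).$$
Since $Sy-a_h=(1-\kappa(y))(y-a_h)$, we obtain, for every $M$,
$$Y_t-a_h=(1-a_h)\,\mathbb E_t\prod_{t<r<\ell}(1-\kappa(Y_r))\le Z_t^M+(1-\eta_h)^M. \tag{2.15}$$
Consequently,
$$f_i(n)\le\mathbb E\sum_{t<\ell}\kappa_i(Y_t)\prod_{t<r<\ell}(1-\kappa(Y_r))\le\mathbb E\min\big\{1,\ \eta_i\,\#\{t<\ell:Y_t>a_i\}\big\}.$$
The bound $1$ holds because the sum telescopes when $\kappa_i$ is replaced by $\kappa$.

Choose $M$ with $(1-\eta_h)^M\le a_h/2$. If $i<h$ and $Y_t>a_i$, then (2.15) gives $Z_t^M\ge2b_i$. Thus $Z_t^{m_i}\ge b_i$ or $G^{m_i,M}\ge b_i$. By Lemma 2.4,
$$\limsup f_i(n)\le\frac{\lim p_n(m_i,M)}{b_i}+\frac{\eta_im_i}{b_i}\le2b_i.$$

Also $0\le w_n(S,1)-a_h\le\mathbb E(1-\eta_h)^{\ell_n}\to0$. Hence (2.14) gives
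$$\liminf f_h(n)\ge1-a_h-2\sum_ib_i\ge\frac{13}{16}.$$
Fix a large $n_h$ with $f_h(n_h)>3/4$. This number depends continuously on $(\eta_j)\in\ell_1$. So the inequality persists if all later $\eta_j$ are chosen sufficiently small, and the induction continues. ∎

**Proof of Theorem 2.2.** (I) Let $e$ be a unit vector with distinct norming functionals $e^*_+,e^*_-$. They are linearly independent, so some $v\in E$ has $e^*_\pm(v)=\pm1$. The linear maps
$$\Pi_\pm(se+yv)=e^*_\pm(se+yv)\,e=(s\pm y)e$$
have norm one.

Take $\eta_j$ from Lemma 2.8, $C=\mathrm{conv}\{v,e,-e\}$, $x_0=v$, and
$$T(se+yv)=\Big(s+\sum_j(-1)^j\eta_jg_j(y)\Big)e+(Sy)v.$$
This preserves $C=\{se+yv:y\ge0,\ |s|+y\le1\}$.

For $x,x'\in C$, write $g_j(y)-g_j(y')=\lambda_j(y-y')$ with $\lambda_j\in[0,1]$. Then
$$Tx-Tx'=\Big(1-\sum_j\eta_j\lambda_j\Big)(x-x')+\sum_j\eta_j\lambda_j\Pi_{(-1)^j}(x-x'),$$
so $T$ is nonexpansive. The coefficient of $e$ in $x_n$ is $\sum_j(-1)^jf_j(n)$. By (2.14), at $n=n_j$ it is at least $1/2$ for even $j$ and at most $-1/2$ for odd $j$.

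(II) **Step 1. The norm.** Write the points of $\ell_2$ as $x=(y,s)\in\mathbf R\oplus\ell_2$. Let $(e_k)$ be the basis of the second summand, and let $|\cdot|$ be the Hilbert norm. Define
$$\Psi(x)=\Big(y^4+\sum_{k\ge1}\big(|ys_k|-s_k^2/k\big)_+^2\Big)^{1/2},\qquad\|x\|^2=|x|^2+\gamma\Psi(x).$$
Since $0\le\Psi(x)\le|y||x|$, the stated comparison holds, and the hyperplane $y=0$ keeps its Hilbert norm.

The function $\Psi$ is the supremum of the quadratic forms
$$\mu_0y^2+\sum_k\mu_k(\pm ys_k-s_k^2/k),\qquad\mu_k\ge0,\quad\sum_{k\ge0}\mu_k^2\le1,$$
over all choices of signs. Each has absolute value at most $\frac32|x|^2$. Hence $\|x\|^2-\frac12|x|^2$ is a supremum of nonnegative quadratic forms. It follows that $\|\cdot\|$ is a norm and that
$$\Big\|\frac{x+x'}2\Big\|^2\le\frac{\|x\|^2+\|x'\|^2}2-\frac18|x-x'|^2.$$
This proves uniform convexity.

We have $\Psi^2=y^4+\sum_\pm|(B_\pm x)_+|^2$, where $B_\pm x=(\pm ys_k-s_k^2/k)_k$ are continuous quadratic maps into $\ell_2$. Since $z\mapsto|z_+|^2$ is $C^1$, the function $\Psi$ is Fréchet differentiable where $y\ne0$. As $(y,s')\to(0,s)$,
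$$0\le\Psi(y,s')\le y^2+|y|\Big(|s'-s|+\big|(\min\{|s_k|,k|y|\})_k\big|\Big)=o(|y|)$$
by dominated convergence. So the norm is Fréchet differentiable away from $0$.

Put $c=\gamma/2$. The linear maps
$$D_kx=\Big(y,\ s-\frac\gamma ks_ke_k\Big),\qquad R_kx=\Big(0,\ s+\Big(cy-\frac\gamma ks_k\Big)e_k\Big)$$
have norm at most one. For $D_k$, this follows from convexity and the invariance of the norm under coordinate sign changes. For $R_k$,
$$\|R_kx\|^2\le|s|^2+y^2+\gamma\big(|ys_k|-s_k^2/k\big)\le\|x\|^2.$$

**Step 2. The counterexample.** If $\mathbf w$ is not deep, use $T=I/2$ on the unit ball. If $\rho(\mathbf w)>0$, use Lemma 2.7 on the unit ball of the hyperplane $y=0$.

Otherwise, take $\eta_j,n_j$ from Lemma 2.8. Choose $k_1<k_2<\cdots$ with $(1-\gamma/k_j)^{\max\ell_{n_j}}\ge2/3$. Let $C$ consist of all nonnegative $(y,s)$ with $s$ supported on $\{k_j\}$ and $cy+\sum s_k\le c$. Put $x_0=(1,0)$ and
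$$T(y,s)=\Big(Sy,\ s+\sum_j\eta_j\Big(cg_j(y)-\frac\gamma{k_j}s_{k_j}\Big)e_{k_j}\Big).$$
Then $T(C)\subset C$ and $\mathrm{Fix}(T)=\{0\}$. With $\lambda_j$ as in (I),
$$Tx-Tx'=\Big[\Big(1-\sum_j\eta_j\Big)I+\sum_j\eta_j\big(\lambda_jR_{k_j}+(1-\lambda_j)D_{k_j}\big)\Big](x-x'),$$
so $T$ is nonexpansive.

The first coordinate evolves under $S$. Writing $Y_t$ for that scalar process, (2.1) shows that the coordinate $s_{k_j}$ of $x_{n_j}$ equals
$$c\,\mathbb E\sum_{t<\ell_{n_j}}\Big(1-\frac{\eta_j\gamma}{k_j}\Big)^t\eta_jg_j(Y_t)\ge\frac{2c}3f_j(n_j)\ge\frac c2.$$
Hence $\limsup\|x_n\|\ge c/2$. ∎

**Proof of Theorem 2.3.** Let $E$ be uniformly smooth, and consider (1.1) with $\sigma_n=1/(n+2)$. Suppose that for some $\varepsilon,g$ no bound $N$ exists. Take a counterexample for each $N$, translated to start at $0$.

Their ultraproduct is a nonexpansive self-mapping of a bounded closed convex subset of an ultrapower of $E$, which is again uniformly smooth. By Proposition 1.1, it satisfies (2.4) with $\varepsilon/2$ for some $n$. Then (2.4) holds at this $n$ for infinitely many of the counterexamples, a contradiction.

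Conversely, let $\mathbf w$ be uniformly metastable on $E$. We first show that it is so, with the same bounds, on every finite-dimensional space that embeds in $E$ with distortion arbitrarily close to one. Under an embedding of norm one and distortion $1+\delta$, the mapping
$$x\mapsto\frac{\delta x_0+Tx}{1+\delta}$$
is nonexpansive. Let $\delta\to0$ in the finitely many relevant inequalities (2.4).

By Dvoretzky's theorem [5], this applies to every Euclidean space. It then applies to $H$. To see this, let $C'$ be the convex hull of the finitely many points needed to evaluate (2.4) for $n\le N$, and replace $T$ by $P_{C'}T$ on $C'$.

Property (2.4) for all $\varepsilon,g$ implies that $\{x_n\}$ is Cauchy and $\|x_n-Tx_n\|\to0$. Restricting descent mappings to invariant balls and rescaling, Theorem 2.1 shows that $\mathbf w$ is deep and $\rho(\mathbf w)=0$.

Suppose that $E$ is not uniformly smooth. Then $E^*$ is not uniformly convex. So there are unit vectors $z_k$ and unit functionals $f_k,f_k'$ with
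$$f_k(z_k)\to1,\qquad f_k'(z_k)\to1,\qquad\inf_k\|f_k-f_k'\|>0.$$
An ultrapower of $E$ therefore contains a nonsmooth plane. Like every finite-dimensional subspace of the ultrapower, this plane embeds in $E$ with distortion arbitrarily close to one. Hence $\mathbf w$ converges on it, contrary to Theorem 2.2(I). ∎

## 3 Concluding Remarks

We have characterized, by a property of the weights alone, the schemes that approach the solution set in norm for all solvable convex proximal-gradient problems. The results compare with earlier work as follows.

(i) Theorem 2.1 identifies the general form of the two regimes in [3]. Consider (1.1) with $\sigma_n\in(0,1)$ and $\sigma_n\to0$. If $\sum\sigma_n=\infty$, then
$$p_n(0,M)\le M\sup_{k\ge K}\sigma_k+\prod_{K\le k<n}(1-\sigma_k)$$
for every $K$, so $\rho=0$. If $\sum\sigma_n<\infty$, announce the end on reaching $x_{K+m+1}$. This succeeds, with $M=K+m+1$, with probability at least $\prod_{k\ge K}(1-\sigma_k)$. So $\rho=1$.

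(ii) The counterexamples in [1,7,8,10] each concern a particular method, whereas Lemma 2.7 treats every scheme of positive index. For instance, every deep scheme of weighted means $\sum_ka_{nk}T^kx_0$ has $\rho=1$, since $\ell_n$ is known at time $0$. By (2.3), its asymptotic error can be arbitrarily close to the initial error.

(iii) The role of smoothness in Proposition 1.1 is discussed by Kopecká and Reich [13]. Vigeral [18] produced divergence of discounted game values through slow oscillations, an idea also used in Theorem 2.2(I). Theorem 2.2(II) shows that uniform convexity and Fréchet differentiability, which suffice for weak convergence [15], do not suffice for strong convergence. This holds for the path $a_\lambda$, for (1.1), for (1.2), and for every other scheme, in one and the same space.

(iv) Kohlenbach and Sipoş [12] obtained explicit uniform metastability bounds in spaces that are uniformly convex and uniformly smooth. Theorem 2.3 shows that, in infinite dimensions, no choice of scheme can remove the second hypothesis. The restriction on dimension is needed because of Ishikawa's convergence theorem for compact sets [11].

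(v) The weights in this paper are nonnegative and independent of the problem. Adaptive methods and extrapolated methods such as FISTA (see [6]) are not covered. We also leave open whether descent mappings can be replaced by all firmly nonexpansive mappings with a fixed point in Theorem 2.1(a).
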